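\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newdefinition{rmk}{Remark}[section]
\newenvironment{pf}{\noindent\textit{Proof.} }{\hfill$\Box$\medskip}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\cA{\mathcal A}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}
\title{A universal bound on the information about the volatility of a scalar diffusion from discrete observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Once the invariant law of a reflected Ornstein--Uhlenbeck process is fixed, its volatility $\sigma$ only sets the speed at which the process runs. We ask whether some sampling step, or some other drift, makes this speed easier to estimate than the volatility of a Brownian motion, for which one increment has Fisher information $2/\sigma^2$. For the stationary reflected Ornstein--Uhlenbeck process no step does, although a distant barrier adds information. Our main theorem is that for every stationary diffusion on an interval with smooth coefficients, and for every step, one transition has information at most $2\pi^2/(3\sigma^2)$. No convexity, mixing rate or bound on the coefficients is assumed. The proof rests on an inequality for totally positive copulas. In dimension three or more there is no bound of this kind.
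\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $W$ be a standard Brownian motion on a filtered probability space and let $\kappa,\theta,\sigma>0$. The reflected Ornstein--Uhlenbeck (ROU) process solves
\begin{equation}\label{e:rou}
dX_t=\kappa(\theta-X_t)\,dt+\sigma\,dW_t+dL_t,\qquad X_t\ge0,
\end{equation}
where $L$ is continuous, nondecreasing, and grows only when $X=0$. We take $X$ stationary and observe $X_0,X_h,\dots,X_{nh}$.

The invariant law depends only on $u=\theta$ and $v=\sqrt{2\kappa}\,\theta/\sigma$, and Hu et al.\ \cite{HLLS} estimated these two numbers. Hu and Xi \cite{HX} noticed that for given $(u,v)$ the transition kernel depends on $\sigma$ through $\sigma^2h$. They recovered $\sigma$ at any fixed $h$ from the average of $X_{kh}X_{(k+1)h}$, whereas realized variance needs $h\to0$. Thus $\sigma$ can be read in two ways: from the size of small increments, and from the speed at which the process forgets its position. \emph{Can the second way be more accurate than the first, for the same number of observations, and by how much?} There is some reason to expect a gain. A diffusion sliding down a steep slope moves almost deterministically, so its displacement measures the elapsed time very precisely.

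The question makes sense for any drift. Let $D\subseteq\RR$ be an interval, and let $U\in C^\infty(D)$ be such that $m=e^{-U}$ is a probability density. Consider
\begin{equation}\label{e:Y}
dY_t=-U'(Y_t)\,dt+\sqrt2\,dW_t+dK_t,\qquad Y_0\sim m,
\end{equation}
where $K$ reflects $Y$ at the endpoints that belong to $D$, and the other endpoints are inaccessible. By the Lamperti transform, a stationary diffusion on an interval with drift $\sigma^2b(x)$ and diffusion coefficient $\sigma a(x)$, where $b$ and $a>0$ are smooth, is a fixed one-to-one function of such a $Y_{\sigma^2t/2}$. For \eqref{e:rou} we may take
\begin{equation}\label{e:std}
X_t=u-\frac uv\,Y_{\kappa t},\qquad \kappa=\frac{v^2\sigma^2}{2u^2},\qquad D=(-\infty,v],\qquad U'(y)=y .
\end{equation}
Let $p=p_t(x,y)$ be the transition density of $Y$ with respect to $m$, and put
\begin{equation}\label{e:FJ}
F(t)=\iint\frac{(\partial_tp)^2}{p}\,dm\,dm,\qquad
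J(t)=\iint\frac{(\partial_yp)^2}{p}\,dm\,dm,\qquad I(t)=t^2F(t).
\end{equation}
When the invariant law is known, one transition has Fisher information $4I(t)/\sigma^2$ about $\sigma$. Here $t$ is the sampling step on the time scale of $Y$, so that $t=\kappa h$ for the ROU process. A Brownian increment corresponds to $I=1/2$.

Our main result (Theorem \ref{t:main}) is that
\begin{equation}\label{e:main}
I(t)\le\frac{\pi^2}{6}\qquad\text{for every $D$, every $U$ and every $t>0$.}
\end{equation}
So no arrangement of wells, slopes and barriers makes a transition worth more than $\pi^2/3$ Brownian increments. For convex $U$ the best constant is $1/2$, and for the ROU process it is approached only as $h\to0$. These bounds give finite-sample lower bounds on the risk of every estimator (Theorem \ref{t:risk}). The ROU bound cannot be obtained by arguing that reflection loses information, because a distant barrier increases $I(t)$ (Theorem \ref{t:wall}). Finally, \eqref{e:main} has no analogue in dimension three or more (Theorem \ref{t:three}).

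The information in a sampled diffusion is well understood as $h\to0$, through local asymptotic normality \cite{Gobet} and expansions in $h$ \cite{DF,AM}. For L\'evy processes the Brownian value is an upper bound at every step, since the remaining part of the process is independent noise \cite{AJ}. This argument is not available when the drift depends on the state. The closest work is on the temporal Fisher information in statistical physics. Ito and Dechant \cite[Eq.~(41)]{ID} found the inequality $F'\le-2F^2/J$, which we use. The bound of Nishiyama and Hasegawa \cite{NH} reads $I(t)\le\frac12\int_0^tJ$ in our notation, but this integral diverges when the initial state is observed. The classical estimates for $J$, of Li--Yau or reverse Poincar\'e type \cite{LY,BGL}, require a lower curvature bound. Together with \cite{ID} they give our bound for convex $U$ in a few lines, although we have not seen it stated. They deteriorate without limit as $t\inf U''\to-\infty$. To our knowledge, no bound on $I(t)$ or $tJ(t)$ that is uniform in $U$ was known. The new step is to control $J$ by a functional of the copula of $(Y_0,Y_t)$, and to bound this functional by total positivity.

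Section \ref{s:2} contains the theorems and their proofs. Section \ref{s:3} evaluates the bounds for the example of \cite{HX}.

\section{Information bounds and their sharpness}\label{s:2}

Write $\cA f=f''-U'f'=(mf')'/m$, and let $P_t$ be the semigroup of $Y$. A dot denotes $\partial_t$, and subscripts $x,y$ on functions denote partial derivatives. In the interior of $D\times D$ the kernel $p$ is smooth, positive and symmetric, and $\dot p=\cA_xp=\cA_yp$. We write $s=\dot p/p$ for the score.

We first suppose that $D=[l,l']$ is compact. Then $p$ is smooth and positive up to the boundary and satisfies the Neumann condition in each variable. Define
\[
G(x,y)=\PP(Y_0\le x,\ Y_t\le y),\qquad q(x,y)=-\frac{\dot G(x,y)}{m(x)m(y)},\qquad
R(t)=\iint\frac{q^2}{p}\,dm\,dm .
\]
Integrating the equation $\dot p=\cA_xp$ gives
\begin{equation}\label{e:Gdot}
\dot G(x,y)=m(x)\int_l^yp_x(x,z)\,m(z)\,dz .
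\end{equation}
Hence $\partial_y(m(y)q)=-m(y)p_x$. Also $q=0$ for $y\in\{l,l'\}$, where $G$ does not depend on $t$. An integration by parts therefore shows that, for $f\in C^1(D)$,
\begin{equation}\label{e:inter}
(P_tf)'(x)=\int p_x(x,y)f(y)\,m(dy)=\int q(x,y)f'(y)\,m(dy).
\end{equation}
This is the familiar intertwining of a scalar diffusion with the derivative; see \cite{BJ}. The first inequality in the next lemma is that of \cite{ID}.

\begin{lem}\label{l:ric}
If $D$ is compact, then $F,J,R$ are positive and
\[
(1/F)'\ge2/J,\qquad (1/J)'\ge2/R .
\]
\end{lem}

\begin{pf}
Let $g$ be a smooth solution of $\dot g=\cA_yg$ with the Neumann condition in $y$, and put $\psi=g/p$. Then
\begin{align*}
\frac d{dt}\int\frac{g^2}p\,m(dy)
&=\int(2\psi\cA_yg-\psi^2\cA_yp)\,m(dy)\\
&=-2\int\psi_y(g_y-\psi p_y)\,m(dy)=-2\int p\,\psi_y^2\,m(dy).
\end{align*}
Apply this to $g=\dot p$ and to $g=p_x$. By symmetry, $J$ is unchanged when $p_y$ is replaced by $p_x$ in \eqref{e:FJ}. With $a=p_x/p$ we obtain
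\[
F'=-2\iint p\,s_y^2\,dm\,dm,\qquad J'=-2\iint p\,a_y^2\,dm\,dm .
\]
On the other hand, an integration by parts and \eqref{e:inter} with $f=a(x,\cdot)$ give
\begin{gather*}
F=\iint s\,\cA_yp\,dm\,dm=-\iint s_y\,p_y\,dm\,dm,\\
J=\iint a\,p_x\,dm\,dm=\iint a_y\,q\,dm\,dm .
\end{gather*}
By the Cauchy--Schwarz inequality, $F^2\le-JF'/2$ and $J^2\le-RJ'/2$. Since $\cA$ has a nonzero Neumann eigenvalue, $\dot p$ does not vanish identically at any time. So $F>0$, and then $J>0$ and $R>0$.
\end{pf}

It remains to bound $R$. Let $\Pi$ be the distribution function of $m$, and let $C$ be the copula of $(Y_0,Y_t)$, so that $C(\Pi(x),\Pi(y))=G(x,y)$. By \eqref{e:Gdot} and the symmetry of $G$, the second derivatives of $C$ at $(\Pi(x),\Pi(y))$ are
\[
C_{11}=\frac{\dot G}{m(x)^2},\qquad C_{22}=\frac{\dot G}{m(y)^2},\qquad C_{12}=p .
\]
Thus $C_{11}C_{22}=q^2$, and $R$ depends on the copula alone:
\begin{equation}\label{e:Rcop}
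R(t)=\int_0^1\!\!\int_0^1\frac{C_{11}C_{22}}{C_{12}} .
\end{equation}
By the theorem of Karlin and McGregor \cite{KM}, the transition density of a diffusion on an interval is totally positive of order two (TP$_2$):
\[
p(x,y)\,p(x',y')\ge p(x,y')\,p(x',y)\qquad(x<x',\ y<y').
\]
The copula density inherits this property. The following inequality is the heart of the paper.

\begin{lem}\label{l:cop}
Let $C$ be a copula whose density $c$ is smooth, positive and TP$_2$ on $[0,1]^2$. Then
\[
\int_0^1\!\!\int_0^1\frac{C_{xx}C_{yy}}{c}\,dx\,dy\le\frac{\pi^2}3 .
\]
\end{lem}

\begin{pf}
In this proof $\PP$ and $\EE$ refer to the law $c\,dx\,dy$. Let $\alpha=C_x$ and $\beta=C_y$ be the two conditional distribution functions. Then $\alpha_y=\beta_x=c$, and each of the pairs $(x,\alpha)$ and $(y,\beta)$ is uniform on $[0,1]^2$. Put $\Delta=\alpha_x\beta_y/c^2-1$. We must show that $\EE\Delta\le\pi^2/3-1$.

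\emph{Step 1: a monotone quantity.} By TP$_2$, the ratio
\[
\frac\alpha c=\int_0^y\frac{c(x,z)}{c(x,y)}\,dz
\]
is nonincreasing in $x$, and $(1-\alpha)/c$ is nondecreasing in $x$. Taking the quotient of the two shows that $\alpha_x\le0$. In the same way $\beta/c$ is nonincreasing in $y$, and $\beta_y\le0$. Consequently $Q=C-\alpha\beta/c$ satisfies
\begin{equation}\label{e:Q}
Q_x=-\beta\,(\alpha/c)_x\ge0,\qquad Q_y=-\alpha\,(\beta/c)_y\ge0 .
\end{equation}

\emph{Step 2: quantile curves.} Fix $\xi\in(0,1)$ and define $y(x)$ by $\alpha(x,y(x))=\xi$. We restrict all functions to this curve and let a prime denote the total derivative in $x$. Then
\[
y'=-\alpha_x/c\ge0,\qquad \beta'=c+\beta_yy'=-c\Delta,\qquad C'=\xi+\beta y' .
\]
Since $y'\ge0$, \eqref{e:Q} gives $Q'\ge0$. Together with $\int_0^1C'dx\le1$, this yields
\begin{equation}\label{e:curve}
\Big(\frac\beta c\Big)'\le1+\frac{\beta y'}\xi,\qquad \int_0^1\beta y'\,dx\le1-\xi .
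\end{equation}
Let $w=\log^+\big(\beta/(1-\xi)\big)$. This function of $x$ is Lipschitz, vanishes at $x=0$, and lies between $0$ and $-\log(1-\xi)$. We integrate by parts, drop the nonpositive boundary term at $x=1$, and apply \eqref{e:curve}:
\begin{align*}
\int_0^1\Delta\,\mathbf 1_{\{\xi+\beta>1\}}\,dx
=-\int_0^1\frac\beta c\,w'\,dx
&\le\int_0^1w\Big(\frac\beta c\Big)'dx\\
&\le\int_0^1w\,dx+\frac{1-\xi}\xi\log\frac1{1-\xi}.
\end{align*}
Integration over $\xi$ gives
\begin{equation}\label{e:half}
\EE[\Delta;\ \alpha+\beta>1]\le\EE\log^+\frac\beta{1-\alpha}+\frac{\pi^2}6-1 .
\end{equation}

\emph{Step 3: negative dependence.} Let $0<z<1$. Given $x$, the event $\{\alpha>1-z\}$ is increasing in $y$ and has probability $z$. The event $\{\beta>z\}$ is decreasing in $y$, by Step 1. So the two events are negatively correlated given $x$, and
\[
\PP(1-\alpha<z<\beta)\le z\,\PP(\beta>z)=z(1-z).
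\]
It follows that
\[
\EE\log^+\frac\beta{1-\alpha}=\int_0^1\PP(1-\alpha<z<\beta)\,\frac{dz}z\le\frac12 .
\]
Hence the left side of \eqref{e:half} is at most $\pi^2/6-1/2$.

The map $(x,y)\mapsto(1-x,1-y)$ preserves the hypotheses and $\Delta$, and it replaces $(\alpha,\beta)$ by $(1-\alpha,1-\beta)$. So the same bound holds for $\EE[\Delta;\ \alpha+\beta<1]$. Finally, on each quantile curve $\beta'=0$ almost everywhere on $\{\beta=1-\xi\}$, whence $\EE[\Delta;\ \alpha+\beta=1]=0$. Adding the three parts completes the proof.
\end{pf}

We now return to an arbitrary interval $D$. Put
\[
B(z)=\frac{z^2}{e^{2z}-1-2z},\qquad B(0)=\frac12 .
\]
The power series of $1/B$ has positive coefficients, so $B$ is strictly decreasing on $[0,\infty)$.

\begin{thm}\label{t:main}
Let $Y$ be any diffusion of the form \eqref{e:Y}.
\begin{enumerate}
\item[(i)] For all $t>0$, $I(t)\le\pi^2/6$ and $tJ(t)\le\pi^2/6$.
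\item[(ii)] If $U''\ge k$ for some $k\in\RR$, then $I(t)\le B(kt)$ for all $t>0$.
\item[(iii)] $\liminf_{t\to0}I(t)\ge1/2$.
\end{enumerate}
In particular $\sup_tI(t)=1/2$ whenever $U$ is convex. For the ROU process, $I(\kappa h)\le B(\kappa h)<1/2$ for all $\kappa,\theta,\sigma,h>0$.
\end{thm}

\begin{pf}
Suppose first that $D$ is compact. We integrate the inequalities of Lemma \ref{l:ric} over $[\varepsilon,t]$, drop the positive initial values and let $\varepsilon\to0$. This gives
\begin{equation}\label{e:master}
\frac1{J(t)}\ge2\int_0^t\frac{d\tau}{R(\tau)},\qquad
\frac1{F(t)}\ge4\int_0^t\frac{t-\tau}{R(\tau)}\,d\tau .
\end{equation}
By \eqref{e:Rcop} and Lemma \ref{l:cop} we have $R\le\pi^2/3$, and (i) follows.

Let $U''\ge k$, and drive two solutions $Y^x,Y^{x'}$, started at $x$ and $x'$, by the same Brownian motion. Reflection never increases their distance, so $|Y^x_t-Y^{x'}_t|\le e^{-kt}|x-x'|$. Hence $|(P_tf)'|\le e^{-kt}P_t|f'|$ for all $f\in C^1(D)$. By \eqref{e:inter} this means that $|q|\le e^{-kt}p$, so $R(t)\le e^{-2kt}$. Now (ii) follows from \eqref{e:master}.

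For general $D$ we use the formulas
\begin{equation}\label{e:var}
\begin{aligned}
F(t)&=\sup_g\EE\big[(2\cA_yg-g^2)(Y_0,Y_t)\big],\\
J(t)&=\sup_g\EE\big[(2U'(y)g-2g_y-g^2)(Y_0,Y_t)\big],
\end{aligned}
\end{equation}
where $g$ ranges over smooth functions with compact support in the interior of $D\times D$. Indeed, the first expectation equals $\EE[2gs-g^2]\le\EE s^2$, and it approaches $\EE s^2$ when $g$ is $s$ times a cutoff increasing to $1$. The second formula is proved in the same way with $p_y/p$ in place of $s$.

Let $D_j\uparrow D$ be compact intervals containing those endpoints of $D$ that belong to $D$. Let $Y^j$ be the stationary diffusion with drift $-U'$ reflected in $D_j$. We couple it with $Y$ so that $Y^j_0=Y_0$ whenever $Y_0\in D_j$, and the two processes agree until $Y$ reaches an endpoint of $D_j$ in the interior of $D$. The range of $Y$ on $[0,t]$ is a compact subset of $D$. Hence the law of $(Y^j_0,Y^j_t)$ converges in total variation to that of $(Y_0,Y_t)$. For each fixed $g$ the bounds already proved pass to the limit in \eqref{e:var}. This proves (i) and (ii).

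For (iii), take $g(x,y)=t^{-1}\chi(x)f\big((y-x)/\sqrt{2t}\big)$ in \eqref{e:var}, where $f\in C_c^\infty(\RR)$ and $\chi$ is a smooth cutoff in the interior of $D$. As $t\to0$, the pair $(Y_0,(Y_t-Y_0)/\sqrt{2t})$ converges in law to $(Y_0,\zeta)$, with $\zeta$ an independent standard normal variable. Thus
\[
\liminf_{t\to0}I(t)\ge\EE\big[\chi(Y_0)f''(\zeta)-\chi(Y_0)^2f(\zeta)^2\big].
\]
Let $\chi\uparrow1$, and let $f$ run through smooth truncations of $(z^2-1)/2$. The right side tends to $1/2$.
\end{pf}

Next we turn these bounds into a statement about estimators. It assumes that the invariant law is known, so it holds all the more when that law has to be estimated, as in \cite{HX}.

\begin{thm}\label{t:risk}
Let $Y$ and $\gamma>0$ be known. Suppose that we observe $Y_0,Y_t,\dots,Y_{nt}$ with $t=\gamma\sigma^2h$, where $\sigma\in[\sigma_0,e^{2\delta}\sigma_0]$ for some $\sigma_0,\delta>0$. For every $n\ge1$, every $h>0$ and every estimator $\hat\sigma>0$,
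\[
\sup_\sigma\EE_\sigma(\log\hat\sigma-\log\sigma)^2\ge\frac1{4nI^*+\pi^2/\delta^2},
\qquad I^*=\frac{\pi^2}6 .
\]
For the ROU process with $(u,v)$ fixed, this holds with $I^*=B(\kappa_0h)<1/2$, where $\kappa_0=v^2\sigma_0^2/(2u^2)$.
\end{thm}

\begin{pf}
By Theorem \ref{t:main}, $s(Y_0,Y_t)$ is square integrable. For smooth $f$ with compact support in the interior of $D$, Fubini's theorem gives
\[
\EE[f(Y_0)s(Y_0,Y_t)]=\iint f(x)\,\cA_xp\,dm\,dm=\int\cA f\,dm=0 .
\]
So $\EE[s(Y_0,Y_t)\mid Y_0]=0$. The score of the sample for $\log\sigma$ is $2t\sum_{j=1}^ns(Y_{(j-1)t},Y_{jt})$. It is a sum of martingale differences, so it has mean zero and variance $4nI(t)\le4nI^*$.

The van Trees inequality \cite{GL} applies to a smooth likelihood with centred score and a $C^1$ prior density vanishing at the ends of the parameter interval. It states that the Bayes quadratic risk is at least the reciprocal of the sum of the average Fisher information and the Fisher information of the prior. For the squared cosine prior on an interval of length $2\delta$, the latter is $\pi^2/\delta^2$.
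\end{pf}

For comparison, as $h\to0$ with $n$ fixed, the realized variance of the ROU process converges in law to $\sigma^2\chi_n^2/n$. The corresponding error in $\log\sigma$ has second moment asymptotic to $1/(2n)$. Theorem \ref{t:risk} shows that no estimator attains this constant at a fixed step.

When $\theta=0$ the ROU process has the law of the absolute value of an ordinary Ornstein--Uhlenbeck process, so in that case reflection can only lose information. One might expect this for every $\theta$, but it is false. Write $I_v$ and $F_v$ for the quantities \eqref{e:FJ} in the case \eqref{e:std}, and use the index $\infty$ for the unreflected process. With $r=e^{-t}$, the Gaussian transition density has the score
\begin{equation}\label{e:S}
S(x,y)=-\frac{r^2}{1-r^2}-\frac{r(x-ry)(y-rx)}{(1-r^2)^2},
\qquad\text{and}\qquad I_\infty(t)=\frac{t^2(e^{2t}+1)}{(e^{2t}-1)^2}.
\end{equation}
Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

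\begin{thm}\label{t:wall}
For every $t>0$,
\[
\liminf_{v\to\infty}\frac{I_v(t)-I_\infty(t)}{v^3\phi(v)}>0 .
\]
On the other hand, $I_v(t)<\frac65I_\infty(t)$ for all $v,t>0$.
\end{thm}

\begin{pf}
Let $H_j$ be the monic Hermite polynomials, so that $\cA H_j=-jH_j$. Put $\mu_{jk}(\tau)=\EE[H_j(Y_0)H_k(Y_\tau)]$. Without reflection this equals $\mu^\infty_{jk}(\tau)=k!\,\delta_{jk}e^{-k\tau}$. The function $P_\tau H_j$ satisfies the Neumann condition at $v$. By the coupling used for Theorem \ref{t:main}(ii), it and its derivative grow at most polynomially. Green's formula therefore gives
\begin{equation}\label{e:ode}
\mu_{jk}'(\tau)=-k\mu_{jk}(\tau)-\frac{\phi(v)}{\Phi(v)}\,H_k'(v)\,P_\tau H_j(v).
\end{equation}
Let $M_\tau=\sqrt2\int_0^\tau e^z\,dW_z$. By Skorokhod's formula, the process started at $v$ is
\[
e^{-\tau}\Big(v+M_\tau-\max_{z\le\tau}\{M_z-v(e^z-1)\}\Big).
\]
For $\tau\le t$ it differs from $ve^{-\tau}$ by at most $2\max_{z\le t}|M_z|$, which does not depend on $v$. So $v^{-j}P_\tau H_j(v)\to e^{-j\tau}$ as $v\to\infty$, uniformly in $\tau\le t$. Moreover, if $j+k\ge1$, then
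\[
\mu_{jk}(0)-\mu^\infty_{jk}(0)=\frac1{\Phi(v)}\int_v^\infty(k!\,\delta_{jk}-H_jH_k)\,\phi\,dy\sim-v^{j+k-1}\phi(v).
\]
Solving \eqref{e:ode}, we find for $j+k\ge1$ that
\begin{equation}\label{e:exp}
\mu_{jk}(t)-\mu^\infty_{jk}(t)=-v^{j+k-1}\phi(v)\Big(e^{-kt}+k\int_0^te^{-j\tau}e^{k(\tau-t)}\,d\tau+o(1)\Big).
\end{equation}
By \eqref{e:ode}, the derivative in $t$ of the left side is $O(v^{j+k-1}\phi(v))$.

Now fix $t$ and the polynomial $S$ of \eqref{e:S}. Under the reflected law,
\begin{equation}\label{e:low}
F_v(t)=\EE s^2\ge2\,\EE[Ss]-\EE S^2 .
\end{equation}
The identity $\EE[f(Y_0)g(Y_t)s]=\langle f,\cA P_tg\rangle_{L^2(m)}$ extends from compactly supported $f,g$ to polynomials by truncation, because $s$ is square integrable and $\cA P_t$ is bounded on $L^2(m)$. Since $S$ has degree two, it follows that
\[
\EE[Ss]=\frac d{d\tau}\EE S(Y_0,Y_\tau)\Big|_{\tau=t}=F_\infty(t)+O(v\phi(v)).
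\]
The part of $S^2$ of degree four is $\Gamma(x,y)=r^2(x-ry)^2(y-rx)^2/(1-r^2)^4$. Expanding $S^2$ in the products $H_j(x)H_k(y)$ and using \eqref{e:exp}, we get
\[
\EE S^2=F_\infty(t)-v^3\phi(v)\Big(\Gamma(1,r)+\int_0^t(y\Gamma_y)(e^{-\tau},e^{\tau-t})\,d\tau+o(1)\Big).
\]
Here $\Gamma(1,r)=0$. Since $\Gamma$ is symmetric and $x\Gamma_x+y\Gamma_y=4\Gamma$, the substitution $\tau\mapsto t-\tau$ shows that the integral equals $2\int_0^t\Gamma(e^{-\tau},e^{\tau-t})\,d\tau>0$. The first assertion now follows from \eqref{e:low}.

For the second it suffices to show that $B(t)<\frac65I_\infty(t)$. With $z=2t$, this follows from
\[
6(e^z+1)(e^z-1-z)-5(e^z-1)^2=\sum_{j\ge2}(2^j+10-6j)\frac{z^j}{j!}>0,
\]
where all the coefficients are nonnegative.
\end{pf}

Finally we show that the restriction on the dimension is essential. The definition of $I(t)$ applies without change to the stationary diffusion $dY=-\nabla U(Y)\,dt+\sqrt2\,dW$ with normal reflection in a ball of $\RR^d$. The idea that diffusions in three dimensions can imitate arbitrary graphs is known from spectral geometry and homogenization \cite{CdV,CS}. We give a direct construction.

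\begin{thm}\label{t:three}
Let $d\ge3$. The supremum of $I(t)$ over closed balls $D\subset\RR^d$, potentials $U\in C^\infty(D)$ and $t>0$ is infinite.
\end{thm}

\begin{pf}
We take $d=3$; for $d>3$, multiply the rods and cubes below by $(0,1)^{d-3}$. The hypercube graph $\{0,1\}^N$ is bipartite, with classes $\{a_i\}$ and $\{b_j\}$ of size $n_0=2^{N-1}$. We represent its vertices by the rods
\begin{align*}
V_{a_i}&=(2i,2i+1)\times(2,2n_0+1)\times(0,1),\\
V_{b_j}&=(2,2n_0+1)\times(2j,2j+1)\times(2,3),
\end{align*}
each of volume $\omega=2n_0-1$. We represent each edge $a_ib_j$ by the cube $(2i,2i+1)\times(2j,2j+1)\times[1,2]$. Let $V$ be the union of the rods, $T$ the union of the cubes, and $D$ a ball containing both. Choose a smooth positive function $w_\varepsilon$ on $D$ such that
\[
w_\varepsilon\ge\mathbf 1_V+\varepsilon\mathbf 1_T,\qquad
\int_D(w_\varepsilon-\mathbf 1_V-\varepsilon\mathbf 1_T)\le\varepsilon^2,
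\]
and let $e^{-U}$ be proportional to $w_\varepsilon$. Let $Z$ be the stationary walk on the hypercube that crosses each edge at rate one. We claim that for $t>0$, as $\varepsilon\to0$,
\begin{equation}\label{e:graph}
\PP(Y_0\in V_z,\ Y_{\omega t/\varepsilon}\in V_{z'})\longrightarrow\PP(Z_0=z,\ Z_t=z').
\end{equation}

For a function $f$ on the hypercube, let $\bar f$ equal $f(z)$ on $V_z$ and $0$ off $V$. By the spectral theorem in $L^2(w_\varepsilon\,dx)$, for $\lambda>0$,
\begin{equation}\label{e:res}
\lambda\|\bar f\|^2-\lambda^2\!\int_0^\infty\! e^{-\lambda t}\langle\bar f,P_{\omega t/\varepsilon}\bar f\rangle\,dt
=\min_{g\in H^1(D)}\int_D\Big(\frac\omega\varepsilon|\nabla g|^2+\lambda(g-\bar f)^2\Big)w_\varepsilon .
\end{equation}
We show that the right side converges to the corresponding expression for $Z$,
\[
\omega\min_\eta\Big\{\sum_{\text{edges }zz'}(\eta(z)-\eta(z'))^2+\lambda\sum_z(\eta(z)-f(z))^2\Big\}.
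\]
For the upper bound, take a Lipschitz function $g$ on $D$ that equals $\eta(z)$ on $V_z$ and is affine in the third coordinate on each cube. For the lower bound, note that the minimizers $g_\varepsilon$ satisfy $|g_\varepsilon|\le\max|f|$. By the upper bound they are bounded in $H^1(V\cup T)$, and $\nabla g_\varepsilon\to0$ in $L^2(V)$. Any weak limit is therefore a constant $\eta(z)$ on each rod. Its Dirichlet integral over the cube joining $V_z$ and $V_{z'}$ is at least $(\eta(z)-\eta(z'))^2$. Weak lower semicontinuity gives the lower bound.

So the Laplace transforms in \eqref{e:res} converge. The functions $t\mapsto\langle\bar f,P_{\omega t/\varepsilon}\bar f\rangle$ are nonnegative and nonincreasing, and the limiting function is continuous. Hence they converge at every $t>0$. Polarization and $\int_Dw_\varepsilon\to2^N\omega$ give \eqref{e:graph}.

The Hamming distance between $Z_0$ and $Z_t$ is binomial with parameters $N$ and $(1-e^{-2t})/2$. Consider the event that it is at most $N(1-e^{-2})/2$. By the central limit theorem there is $c_0>0$ such that, for all large $N$, the probabilities of this event at $t=1$ and at $t=e^{1/\sqrt N}$ differ by more than $c_0$. By \eqref{e:graph}, the corresponding event for $Y$ has the same property when $\varepsilon$ is small. But for every Borel set $A$ and all $0<t_1<t_2$,
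\[
\big|\PP((Y_0,Y_{t_1})\in A)-\PP((Y_0,Y_{t_2})\in A)\big|
\le\int_{t_1}^{t_2}\sqrt{F(\tau)}\,d\tau\le\sqrt{\sup\nolimits_tI(t)}\,\log\frac{t_2}{t_1}.
\]
Hence $\sup_tI(t)\ge c_0^2N$, and $N$ can be taken arbitrarily large.
\end{pf}

\begin{rmk}
The average over the stationary initial state cannot be removed from Theorem \ref{t:main}. By \eqref{e:S}, the information in a transition from a given point $x$ grows like $x^2$ already for the unreflected Ornstein--Uhlenbeck process. The theorem says that such informative states are always rare in equilibrium.
\end{rmk}

\begin{rmk}
Two questions are left open. Theorem \ref{t:main} places the best constant in \eqref{e:main} between $1/2$ and $\pi^2/6$, and we have not determined it. We know of no scalar diffusion \eqref{e:Y} with $I(t)>1/2$. We also do not know whether a universal bound exists in dimension two.
\end{rmk}

\section{Numerical values}\label{s:3}

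Table \ref{tab} evaluates the closed formulas above; no simulation is involved. For the ROU process, $1/(2B(\kappa h))$ is a lower bound on the number of transitions needed to match the information in one Brownian increment. By Theorems \ref{t:main} and \ref{t:wall},
\[
I_\infty(t)<\sup_{v>0}I_v(t)\le B(t).
\]
The first two rows therefore show how little room there is to improve $B$ by a bound that does not depend on the barrier. Numerically, the largest value of $B/I_\infty$ is about $1.116$, near $t=0.75$.

\begin{table}[h]
\caption{Information bounds for the ROU process at several sampling steps.}\label{tab}
\centering
\begin{tabular}{llllll}\toprule
$t=\kappa h$&0.1&0.25&0.5&1&2\\\midrule
$B(t)$&0.467&0.420&0.348&0.228&0.081\\
$I_\infty(t)$&0.453&0.393&0.315&0.206&0.077\\
$1/(2B(t))$&1.07&1.19&1.44&2.19&6.20\\\bottomrule
\end{tabular}
\end{table}

The experiment in \cite{HX} has $\kappa=\theta=1$ and $\sigma=h=0.5$. With $n=8000$ stationary transitions, the Cram\'er--Rao bound for the standard deviation of an unbiased estimator of $\sigma$ is at least $\sigma/\sqrt{4nB(0.5)}\approx0.0047$. For the same number of Brownian increments it is $\sigma/\sqrt{2n}\approx0.0040$.

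\end{document}
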